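\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\B}{\mathsf{B}}
\newcommand{\der}[3]{\frac{\partial #1}{\partial #2}\Big|_{#3}}
\newcommand{\inl}{\mathit{inl}\,}
\newcommand{\inr}{\mathit{inr}\,}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\cas}[5]{\mathit{case}~#1~\mathit{of}~\inl #2\Rightarrow #3\mid\inr #4\Rightarrow #5}
\newcommand{\nf}{{\downarrow}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\val}[1]{[\![#1]\!]}

\title{Analytical Differential Calculus with Integration:\\ Short Proofs by Expansion to Scalars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
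In 2021, Han Xu and Zhenjiang Hu introduced a typed lambda-calculus with derivatives and integrals. They showed that the Newton-Leibniz formula, the Chain Rule and Taylor's Theorem lift from the base type to normalizable terms of structured and higher types. We give shorter proofs for the whole calculus, including sums and recursion. As in the original, the laws are assumed for a base type interpreter; we make explicit that it treats functions pointwise and extensionally, and that Taylor series are summed pointwise. One translation into the ordinary simply-typed lambda-calculus replaces the original confluence, reducibility and congruence arguments. The Newton-Leibniz formula then becomes a single telescoping sum.
\end{abstract}

\section{Introduction}

Derivatives of higher-order programs have been studied through the differential lambda-calculus \cite{ER03} and, in a discrete form, through change theory \cite{CGRO14}. Xu and Hu \cite{XH21} proposed a calculus in which derivatives can also be integrated. Its central theorem is the Newton-Leibniz formula
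\[
\int_{t_1}^{t_2}\der{t}{y}{x}\,dx\ \simeq\ t[t_2/y]\ominus t[t_1/y],
\]
where we write $\simeq$ for their term equality. The bounds may be nested tuples, $t$ may be a higher-order function, and all three terms may use recursion as long as both sides have normal forms. The formula is assumed for the interpreter that evaluates terms of base type, and the task is to lift it to the whole calculus.

In \cite{XH21} this takes three layers of argument. Confluence is proved by parallel reduction, and strong normalization by reducibility. Term equality is then shown to respect every term constructor and several algebraic laws. Finally, each theorem has its own induction on types.

Our starting point is that the operators of the calculus can be \emph{defined} at all types from their instances at base type. For example, if $t$ is a pair and $f$ is a function, we may put
\[
\der{t}{x}{a}:=\Big(\der{(\pi_1t)}{x}{a},\ \der{(\pi_2t)}{x}{a}\Big),
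\qquad
\der{f}{x}{a}:=\lambda z.\,\der{(f\,z)}{x}{a}
\qquad(a\text{ of base type}).
\]
The special reduction rules then become ordinary reductions, so they need no rewriting theory of their own. Projection and application also pass through the operators by definition. We can therefore take both sides of an equation down to the base type and calculate there. The paper contains the following.

\begin{itemize}
\item We remove recursion by finite unrolling, and translate what remains into the simply-typed lambda-calculus with products and sums. Termination and confluence of that textbook calculus are the only results we import. No lemma of \cite{XH21} is used. (Section~\ref{sec:calculus})
\item Under assumptions (A1) and (A2) on the interpreter (Section~\ref{sec:interp}), we lift each of three laws from the base type to normalizable terms:
\begin{itemize}
\item the Newton-Leibniz formula; (Section~\ref{sec:nl})
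\item the Chain Rule; (Section~\ref{sec:chain})
\item Taylor's Theorem, with the series summed componentwise and pointwise. (Section~\ref{sec:taylor})
\end{itemize}
\end{itemize}

\section{Calculus}\label{sec:calculus}

Sections~\ref{sec:syntax}--\ref{sec:equality} recall the calculus of \cite{XH21} in compact notation. The rest of this section proves the properties we need.

\subsection{Syntax and Typing}\label{sec:syntax}

Types $T$, \emph{addable} types $A$ and \emph{point} types $S$ are given by
\begin{gather*}
T::=\B\mid(T_1,\dots,T_q)\mid T\to T\mid T+T,\\
A::=\B\mid(A_1,\dots,A_q)\mid T\to A,\qquad\quad S::=\B\mid(S_1,\dots,S_q),
\end{gather*}
where $q\ge1$. A type is \emph{interpretable} if it is built from $\B$ and $\to$ alone. A term of type $\B$ is a \emph{scalar}. Put $\partial T/\partial\B=T$ and $\partial T/\partial(S_1,\dots,S_q)=(\partial T/\partial S_1,\dots,\partial T/\partial S_q)$.

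Terms are those of the simply-typed lambda-calculus with tuples, sums, $\fix$ and constants of interpretable types (among them $0:\B$), together with five \emph{operators}:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{ll}
s\oplus t:A,\quad s\ominus t:A & \text{if } s,t:A;\\
t*a:A & \text{if } t:\partial A/\partial S \text{ and } a:S;\\
\der{t}{x}{a}:\partial T/\partial S & \text{if } t:T \text{ under } x:S, \text{ and } a:S;\\
\int_a^b t\,dx:A & \text{if } t:\partial A/\partial S \text{ under } x:S, \text{ and } a,b:S.
\end{array}
\]
We call $s,t$ the \emph{operands} and $a,b$ the \emph{points}. The variable $x$ is bound in $t$ only. All terms are well-typed and come with their typing. We identify terms up to renaming of bound variables, and use $=$ between terms for this identity.

\subsection{Reduction Rules}

The \emph{standard} rules are $\beta$-reduction, projection from a tuple, and case analysis of an injection. Recursion has the rule $\fix\,u\to u\,(\fix\,u)$.

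Call an operator \emph{simple} if it is $\oplus$ or $\ominus$, or if its points are scalars. We write it as $o(t)$, suppressing the points and the bound variable. Its operands have the same type as its result. For $\oplus$ and $\ominus$, the letter $t$ stands for both operands, and a construction applied to $t$ is applied to each. The rules for simple operators are
\begin{align}
o((t_1,\dots,t_q))&\to(o(t_1),\dots,o(t_q)),\tag{R1}\\
o(\lambda z.\,t)&\to\lambda z.\,o(t),\tag{R2}\\
o(\inl t)&\to\inl o(t),\qquad o(\inr t)\to\inr o(t).\tag{R3}
\end{align}
Since sums are not addable, (R3) applies only to derivatives. For $a=(a_1,\dots,a_q)$ and $b=(b_1,\dots,b_q)$ there are three more rules:
\begin{align}
(t_1,\dots,t_q)*a&\to\bigoplus_{j}t_j*a_j,\tag{R4}\\
\der{t}{x}{a}&\to\Big(\der{\,t[(a_1,\dots,a_{j-1},x_j,a_{j+1},\dots,a_q)/x]}{x_j}{a_j}\Big)_{j=1,\dots,q},\tag{R5}\\
\int_a^bt\,dx&\to\bigoplus_j\int_{a_j}^{b_j}\pi_j\,t[(b_1,\dots,b_{j-1},x_j,a_{j+1},\dots,a_q)/x]\,dx_j.\tag{R6}
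\end{align}
Rules may be applied to any subterm. By inspection, they preserve types and are stable under substitution. A term is \emph{normal} if no rule applies, and \emph{normalizable} if it reduces to a normal term. Every $\fix\,u$ is a redex, so normal terms are $\fix$-free.

\subsection{Interpretable Terms}\label{sec:interp}

A term is \emph{interpretable} if it is $\fix$-free and all its subterms have interpretable types. Such terms are handed to a base type interpreter, which has the following properties.

\begin{itemize}
\item[(A1)] Every closed interpretable scalar $s$ has a value $\val{s}$. The operators $\oplus,\ominus,*$ act on values as $+,-,\cdot$. Values form an abelian group under $+$ and $-$, and multiplication is associative, commutative and distributive.
\item[(A2)] Functions are treated pointwise and extensionally. That is, $\val{s}$ is unchanged by a reduction step or by $\eta$-expansion of a subterm. Moreover, the interpreter equates closed interpretable $m,m':T_1\to\dots\to T_k\to\B$, where $k\ge0$, if $\val{m\,\vec u}=\val{m'\,\vec u}$ for all closed interpretable arguments $\vec u$.
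\end{itemize}
Property (A2) is implicit in \cite{XH21}; see Section~\ref{sec:assumptions}.

A \emph{scalar function} is an interpretable scalar $\varphi$ whose free variables are among scalar variables $y_1,\dots,y_n$. We write $\varphi(\vec a)$ for $\varphi[\vec a/\vec y\,]$, and $\partial_i\varphi$ for the scalar function $\der{\varphi}{y_i}{y_i}$. As in \cite{XH21}, each theorem assumes the corresponding law for all scalar functions $\psi,\varphi,\gamma_j$ and all closed interpretable scalars $a,b,a_i,b_i$:
\begin{align}
\val{\textstyle\int_a^b(\partial_1\psi)(z)\,dz}&=\val{\psi(b)}-\val{\psi(a)}\qquad(\psi\text{ of one variable}),\tag{N}\\
\val{(\partial_i(\varphi(\vec\gamma)))(\vec a)}&=\sum_j\val{(\partial_j\varphi)(\vec\gamma(\vec a))}\cdot\val{(\partial_i\gamma_j)(\vec a)},\tag{C}\\
\val{\varphi(\vec b)}&=\sum_{k=0}^\infty\frac1{k!}\sum_{i_1,\dots,i_k}\val{(\partial_{i_k}\cdots\partial_{i_1}\varphi)(\vec a)}\prod_{l=1}^k\val{b_{i_l}\ominus a_{i_l}}.\tag{T}
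\end{align}
Law (T) presupposes constants $1/k!$ and a notion of infinite sum of values.

\subsection{Term Equality}\label{sec:equality}

\begin{definition}[Term Equality]\label{def:eq}
For closed terms of the same type, $s\simeq s'$ means that both are normalizable and that any normal forms $m$ of $s$ and $m'$ of $s'$ satisfy one of the following:
\begin{enumerate}
\item their type is interpretable and the interpreter equates them;
\item they are tuples whose corresponding components are related by $\simeq$;
\item they are abstractions and $m\,u\simeq m'\,u$ for every closed normalizable $u$;
\item they are the same injection applied to terms related by $\simeq$.
\end{enumerate}
Open terms are related by $\simeq$ if all their instances by closed normalizable terms are.
\end{definition}

This is Definition~6 of \cite{XH21}. We quantify over all normal forms so as not to rely on their uniqueness.

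\subsection{Normal Forms}

\begin{lemma}[Shape]\label{lem:shape}
Let $m$ be normal, with free variables of interpretable types. If the type of $m$ is interpretable, then $m$ is interpretable. Otherwise $m$ is a tuple, an abstraction or an injection.
\end{lemma}

\begin{proof}
We use induction on $m$. Variables, constants, tuples and injections are immediate. For an abstraction of interpretable type, apply the hypothesis to the body. A projection or a case analysis would be a redex by the hypothesis. In an application, the function is not an abstraction, so its type is interpretable, and hence both parts are interpretable.

An operator with points of product type would be a redex of (R4)--(R6). So an operator at the root is simple, and binds at most a scalar variable. If its type were not interpretable, one of (R1)--(R3) would apply. Thus its operands and points have interpretable types, and the hypothesis finishes the proof.
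\end{proof}

Every type has a closed $\fix$-free term $d$, built from $0$ by tupling, abstraction and $\inl$. Choose one for each type. The \emph{unrolling} $t^{[r]}$ is obtained from $t$ by replacing each $\fix\,u$, innermost first, with the $r$-fold application $u^rd=u(\cdots(u\,d))$. It is $\fix$-free, and $(t[s/y])^{[r]}=t^{[r]}[s^{[r]}/y]$.

\begin{lemma}[Unrolling]\label{lem:unroll}
If $t$ reduces to a normal term $m$, then $t^{[r]}\to^*m$ for all large $r$.
\end{lemma}

\begin{proof}
Let $r$ be at least the length of the reduction. Label every $\fix$ in $t$ with $r$, and repeat the reduction using $\fix_{k+1}\,u\to u\,(\fix_k\,u)$. After $j$ steps all labels are at least $r-j$, so this is possible. Now read $\fix_k\,u$ as an abbreviation of $u^kd$. An unfolding step becomes an identity. Any other step becomes the same step in each copy of its redex. The sequence starts at $t^{[r]}$, and it ends at $m$ because $m$ is $\fix$-free.
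\end{proof}

\subsection{Expansion}

A \emph{core} term is a $\fix$-free term in which all operands and points are scalars. Core terms are closed under substitution and reduction, and (R1)--(R6) never apply to them. Their operators therefore behave as constants: read $\der{t}{x}{a}$ as $D\,(\lambda x.t)\,a$ and $\int_a^bt\,dx$ as $I\,(\lambda x.t)\,a\,b$. So the following classical result covers the core.

\begin{fact}[\cite{Pra71,GLT89,KOR93}]\label{fact}
In the simply-typed lambda-calculus with products, sums and constants, reduction by the standard rules is strongly normalizing and confluent.
\end{fact}

\begin{definition}[Expansion]\label{def:exp}
We define an \emph{expanded} version of each operator, which takes core terms to a core term. For a simple operator $o$, we use recursion on the type of $t$, with $z$ fresh:
\[
\renewcommand{\arraystretch}{1.2}
\hat o(t):=\left\{
\begin{array}{ll}
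o(t) & \text{at type }\B,\\
(\hat o(\pi_1t),\dots,\hat o(\pi_qt)) & \text{at a product type},\\
\lambda z.\,\hat o(t\,z) & \text{at a function type},\\
\cas{t[a/x]}{z}{\inl\hat o(t_L)}{z}{\inr\hat o(t_R)} & \text{at a sum type}.
\end{array}\right.
\]
In the last line $o$ is necessarily a derivative, in $x$ at $a$, and
\[
t_L=(\cas{t}{w}{w}{w}{z}),\qquad t_R=(\cas{t}{w}{z}{w}{w}).
\]
For the other operators we use recursion on $S$. Take the right-hand sides of (R4)--(R6), let $t_j,a_j,b_j$ stand for $\pi_jt,\pi_ja,\pi_jb$, and use the expanded versions of the displayed operators.

For a $\fix$-free term $t$, the core term $t^\circ$ is obtained by expanding all operators, innermost first. It has the same type as $t$.
\end{definition}

\begin{lemma}[Simulation]\label{lem:sim}
For $\fix$-free terms, $(t[u/y])^\circ=t^\circ[u^\circ/y]$, and $s\to s'$ implies $s^\circ\to^+(s')^\circ$.
\end{lemma}

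\begin{proof}
Induction along Definition~\ref{def:exp} gives two facts about each expanded operator. It commutes with substitution. Also, a step in an operand or a point gives one or more steps in the result, because no clause discards an argument. This proves the first claim and reduces the second to steps at the root.

A standard step is translated to a standard step. For (R1), (R2) and (R4)--(R6), unfold one clause of the definition in $s^\circ$. The result is $(s')^\circ$, except that some subterms $u$, at least one, appear as $\pi_j(\dots,u,\dots)$ or $(\lambda z.u)\,z$. Contract these. For (R3) with operand $\inl u$, the outer case analysis selects its first branch, and then $t_L$ reduces to $u^\circ$. The case of $\inr u$ is symmetric.
\end{proof}

For $\fix$-free $t$, let $\nf t$ be the normal form of $t^\circ$, which exists and is unique by Fact~\ref{fact}. Write $s\equiv t$ if $\nf s=\nf t$, that is, if $s^\circ$ and $t^\circ$ are convertible in the core.

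\begin{lemma}[Properties]\label{lem:prop}\leavevmode
\begin{enumerate}
\item[(a)] Every $\fix$-free term is strongly normalizing.
\item[(b)] The relation $\equiv$ is a congruence on $\fix$-free terms, is stable under substitution, and contains reduction. We have $t\equiv\nf t$, and each clause of Definition~\ref{def:exp} holds up to $\equiv$ for the unexpanded operators.
\item[(c)] If $s$ is a closed interpretable scalar, then $\val{s}=\val{\nf s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:sim} and Fact~\ref{fact}. The first sentence of (b) follows from Lemma~\ref{lem:sim} and the two facts in its proof. For the second, expansion fixes core terms, and the two sides of each clause have the same expansion. In (c), all operators of $s$ are simple and have interpretable types. So $s^\circ$ is reached from $s$ by $\eta$-expanding operands and applying (R2). These steps, and the reduction to $\nf s$, stay among interpretable terms and preserve the value by (A2).
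\end{proof}

For any closed $\fix$-free scalar $s$, the term $\nf s$ is interpretable by Lemma~\ref{lem:shape}. We put $\val{s}:=\val{\nf s}$, which by (c) extends the interpreter. This value is invariant under $\equiv$, and still takes $\oplus,\ominus,*$ to $+,-,\cdot$.

\subsection{Observations}

An \emph{observation} $E$ of an addable type $A$ is a sequence of projections and of applications to closed $\fix$-free terms that leads from $A$ to $\B$. We write $E\,t$ for the result of performing it on $t:A$.

\begin{lemma}[Observation]\label{lem:obs}
Let $s,s':A$ be closed and $\fix$-free. If $\val{E\,s}=\val{E\,s'}$ for every observation $E$, then $s\simeq s'$.
\end{lemma}

\begin{proof}
We use induction on $A$. By Lemma~\ref{lem:prop}, both terms are normalizable, and any normal forms $m,m'$ of them again satisfy the hypothesis. Lemma~\ref{lem:shape} gives their shape.
\begin{itemize}
\item Case: $A$ is interpretable. The interpreter equates $m$ and $m'$ by (A2).
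\item Case: $A$ is a product. Then $m,m'$ are tuples, and we apply induction to their components.
\item Case: $A=T\to A'$ is not interpretable. Then $m,m'$ are abstractions. Let $u$ be closed and normalizable. The terms $m\,u$ and $m'\,u$ reduce to $\fix$-free terms, so they are normalizable. By Lemma~\ref{lem:unroll}, any normal forms of them are also normal forms of $m\,u^{[r]}$ and $m'\,u^{[r]}$ for large $r$. These two terms satisfy the hypothesis at $A'$, so induction gives $m\,u\simeq m'\,u$.\qedhere
\end{itemize}
\end{proof}

Number the occurrences of $\B$ in a point type $S$ from left to right as $1,\dots,n$. Let $\tup{a_1,\dots,a_n}$ be the nested tuple of type $S$ with scalar leaves $a_i$. Let $p_i$ be the sequence of projections that selects leaf $i$; it also leads from $\partial A/\partial S$ to $A$. If $t:S$ is $\fix$-free and has only scalar free variables, then Lemma~\ref{lem:shape} shows that $\nf t=\tup{\vec a}$ with all $a_i$ interpretable.

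\begin{lemma}[Coordinates]\label{lem:coord}
For $\fix$-free terms, an observation $E$ and a fresh scalar variable $z$,
\begin{align}
E(s\oplus t)&\equiv E\,s\oplus E\,t,\qquad E(s\ominus t)\equiv E\,s\ominus E\,t,\label{eq:add}\\
E(t*\tup{\vec a})&\equiv\bigoplus_i(E\,p_i\,t)*a_i,\label{eq:mul}\\
E\,p_i\,\der{t}{x}{\tup{\vec a}}&\equiv\der{\,E\,t[\tup{a_1,\dots,a_{i-1},z,a_{i+1},\dots,a_n}/x]}{z}{a_i},\label{eq:der}\\
E\int_{\tup{\vec a}}^{\tup{\vec b}}t\,dx&\equiv\bigoplus_i\int_{a_i}^{b_i}E\,p_i\,t[\tup{b_1,\dots,b_{i-1},z,a_{i+1},\dots,a_n}/x]\,dz,\label{eq:int}
\end{align}
where the sums are bracketed according to $S$.
\end{lemma}

\begin{proof}
For a simple operator, the defining clauses give $\pi_j\,o(t)\equiv o(\pi_jt)$ and, for closed $u$, $o(t)\,u\equiv o(t\,u)$. Hence $E\,o(t)\equiv o(E\,t)$. This is \eqref{eq:add} and the case $S=\B$ of the other three formulas. For $S=(S_1,\dots,S_q)$, unfold the defining clause once and contract the projections of the points. Then use \eqref{eq:add}, or the first projection of $p_i$ in the case of \eqref{eq:der}, and apply induction to the $S_j$.
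\end{proof}

In particular, suppose that $\vec y$ are not free in $t$ and that $\varphi\equiv E\,t[\tup{\vec y}/x]$ is a scalar function. Then the right-hand side of \eqref{eq:der} is $(\partial_i\varphi)(\vec a)$ up to $\equiv$.

\section{Newton-Leibniz's Formula}\label{sec:nl}

By \eqref{eq:int}, an observed integral runs along a path that changes one coordinate at a time. We first see on an example why this gives the formula.

\begin{example}\label{ex:nl}
Over the reals, let $F=\lambda y:(\B,\B).\,\lambda w:\B\to\B.\,(w\,(\pi_1y)*\pi_2y,\ \pi_1y)$. Let $E$ apply a term to $\sin$ and take the first component, so that $E(F\tup{y_1,y_2})\equiv\sin y_1*y_2$. Under $E$, the integral of the derivative of $F\,y$ from $(a_1,a_2)$ to $(b_1,b_2)$ has the value
\[
\int_{a_1}^{b_1}a_2\cos z\,dz+\int_{a_2}^{b_2}\sin b_1\,dz=(a_2\sin b_1-a_2\sin a_1)+(b_2\sin b_1-a_2\sin b_1).
\]
The contributions of the corner $(b_1,a_2)$ cancel.
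\end{example}

\begin{theorem}[Newton-Leibniz]\label{thm:nl}
Assume (A1), (A2) and (N). If $x$ is not free in $t$, and both sides below are well-typed and normalizable, then
\[
\int_{t_1}^{t_2}\der{t}{y}{x}\,dx\ \simeq\ t[t_2/y]\ominus t[t_1/y].
\]
\end{theorem}

\begin{proof}
Call the two sides $L$ and $R$. Substituting closed normalizable terms for their free variables gives another instance of the formula. Its sides reduce to $\fix$-free terms, so they are normalizable by Lemma~\ref{lem:prop}(a). We may thus assume that $L$ and $R$ are closed. By Lemma~\ref{lem:unroll}, any normal forms of $L$ and $R$ are normal forms of $L^{[r]}$ and $R^{[r]}$ for large $r$, and these are the two sides of the formula for $t^{[r]},t_1^{[r]},t_2^{[r]}$. We may thus also assume that all terms are $\fix$-free.

Fix an observation $E$. Write $\nf t_1=\tup{\vec a}$ and $\nf t_2=\tup{\vec b}$, and let $\varphi=\nf(E\,t[\tup{y_1,\dots,y_n}/y])$. By Lemma~\ref{lem:shape}, $\varphi$ is a scalar function. As $x$ is not free in $t$, formulas \eqref{eq:int} and \eqref{eq:der} give
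\[
E\,L\equiv\bigoplus_{i=1}^n\int_{a_i}^{b_i}\der{\,\varphi(b_1,\dots,b_{i-1},y_i,a_{i+1},\dots,a_n)}{y_i}{z}\,dz.
\]
Put $v_i=\val{\varphi(b_1,\dots,b_i,a_{i+1},\dots,a_n)}$. By (N) and \eqref{eq:add},
\[
\val{E\,L}=\sum_{i=1}^n(v_i-v_{i-1})=v_n-v_0=\val{E\,R}.
\]
Lemma~\ref{lem:obs} now gives $L\simeq R$.
\end{proof}

\section{Chain Rule}\label{sec:chain}

Under an observation, the two sides of the Chain Rule are the same double sum.

\begin{example}
Take $F$ and $E$ from Example~\ref{ex:nl}, and let $G=\lambda x:\B.\,(x,x*x)$. For the composite of $F$ and $G$ at the point $a$ in the direction $h$, the two observed sides are $(a^2\cos a+2a\sin a)\cdot h$ and $a^2\cos a\cdot h+\sin a\cdot(2ah)$.
\end{example}

\begin{theorem}[Chain Rule]\label{thm:chain}
Assume (A1), (A2) and (C). Let $x,y,z$ be fresh. If both sides below are well-typed and normalizable, then
\[
\der{f(g\,x)}{x}{t_1}*t\ \simeq\ \der{f\,y}{y}{g\,t_1}*\Big(\der{g\,z}{z}{t_1}*t\Big).
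\]
\end{theorem}

\begin{proof}
Typing forces $g:S\to S'$ and $f:S'\to A$. As for Theorem~\ref{thm:nl}, we may assume that the two sides $L,R$ are closed and $\fix$-free. Fix an observation $E$, and with fresh scalar variables $\vec x,\vec y$ write
\[
\nf t_1=\tup{\vec a},\qquad\nf t=\tup{\vec h},\qquad\nf(g\tup{\vec x})=\tup{\vec\gamma},\qquad\nf(E(f\tup{\vec y}))=\varphi.
\]
By Lemma~\ref{lem:shape}, $\varphi$ and the $\gamma_j$ are scalar functions. We have $E(f(g\tup{\vec x}))\equiv\varphi(\vec\gamma)$ and $g\,t_1\equiv\tup{\vec\gamma(\vec a)}$. The second factor $c$ of $R$ satisfies $c\equiv\tup{\vec c}$ with $c_j\equiv p_j\,c$, and $p_j$ is an observation of $S'$. Applying \eqref{eq:mul} and \eqref{eq:der} to $L$, $R$ and $c$, we get
\begin{align*}
\val{E\,L}&=\sum_i\val{(\partial_i(\varphi(\vec\gamma)))(\vec a)}\cdot\val{h_i},\\
\val{E\,R}&=\sum_j\val{(\partial_j\varphi)(\vec\gamma(\vec a))}\cdot\sum_i\val{(\partial_i\gamma_j)(\vec a)}\cdot\val{h_i}.
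\end{align*}
These agree by (C) and (A1), so Lemma~\ref{lem:obs} applies.
\end{proof}

\section{Taylor's Theorem}\label{sec:taylor}

Following \cite{XH21}, put $(\lambda x.u)'=\lambda x.\der{u}{x}{x}$, and let $f^{(k)}$ be the result of applying this operation $k$ times. An $f$ that is not an abstraction is read as $\lambda x.f\,x$. Let $w*h^k$ be $(\cdots(w*h)\cdots)*h$ with $k$ factors $h$.

An infinite sum is not a term of the calculus, and \cite{XH21} gives it no formal definition. We sum it componentwise and pointwise, as the proof there does. Precisely, for closed normalizable terms of an addable type, $s\simeq\sum_ks_k$ means that
\[
\val{E\,m}=\sum_{k=0}^\infty\val{E\,m_k}
\]
for every observation $E$ and all normal forms $m$ of $s$ and $m_k$ of $s_k$. Open terms are treated as in Definition~\ref{def:eq}.

\begin{example}
For $F$ and $E$ from Example~\ref{ex:nl}, the observed series of $F(h_1,h_2)$ around $(0,0)$ is $0+0+h_1h_2+0-\frac16h_1^3h_2+\cdots$. Its sum is $h_2\sin h_1$.
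\end{example}

\begin{theorem}[Taylor's Theorem]\label{thm:taylor}
Assume (A1), (A2) and (T). Let $f:S\to A$ and $t_0,t:S$. If $f\,t$ and each summand below are normalizable, then
\[
f\,t\ \simeq\ \sum_{k=0}^\infty\big((f^{(k)}\,t_0)*(t\ominus t_0)^k\big)*\tfrac1{k!}.
\]
\end{theorem}

\begin{proof}
Call the summands $s_k$. As before, we may assume that all terms are closed. Fix an observation $E$.

Suppose first that $f,t_0,t$ are $\fix$-free. Write $\nf t_0=\tup{a_1,\dots,a_n}$, $\nf t=\tup{\vec b}$ and $\varphi=\nf(E(f\tup{\vec y}))$. With $h_i=b_i\ominus a_i$, we have $t\ominus t_0\equiv\tup{\vec h}$. Using \eqref{eq:der} $k$ times gives
\[
E\,p_{i_1}\cdots p_{i_k}(f^{(k)}\tup{\vec y})\equiv\partial_{i_k}\cdots\partial_{i_1}\varphi.
\]
Repeated use of \eqref{eq:mul} then gives
\begin{equation}\label{eq:taylor}
\nf(E\,s_k)=\Big(\bigoplus_{i_1}\Big(\cdots\Big(\bigoplus_{i_k}(\partial_{i_k}\cdots\partial_{i_1}\varphi)(\vec a)*h_{i_k}\Big)\cdots\Big)*h_{i_1}\Big)*\tfrac1{k!}.
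\end{equation}
The right-hand side is indeed a normal core term, since substituting normal scalars for variables creates no redex. Its value is the $k$-th term of (T), so these values sum to $\val{\varphi(\vec b)}=\val{E(f\,t)}$.

In general, let $m$ and $m_k$ be normal forms of $f\,t$ and $s_k$. Apply the above to $f^{[r]},t_0^{[r]},t^{[r]}$. The depth $r$ required by Lemma~\ref{lem:unroll} may depend on $k$, so we check that $\varphi,\vec a,\vec b$ are the same for all large $r$. Take $k=n$ in \eqref{eq:taylor}. For large $r$ the left-hand side is the fixed term $\nf(E\,m_n)$. The right-hand side displays $\vec a$ and $\vec b$ in the factors $h_i$. It displays $\varphi$ in the summand $(i_1,\dots,i_n)=(1,\dots,n)$, where the derivatives bind all the variables of $\varphi$. These positions depend only on $S$, which proves the claim. Now choose $r$ large for each $k$ separately. This gives \eqref{eq:taylor} with $m_k$ in place of $s_k$, and likewise $\val{E\,m}=\val{\varphi(\vec b)}$. Law (T) finishes the proof.
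\end{proof}

\section{Discussion}

\subsection{Comparison with the Original Proofs}

Theorems~\ref{thm:nl}, \ref{thm:chain} and \ref{thm:taylor} are the theorems of Sections~3, 4 and 5 of \cite{XH21}. Lemma~\ref{lem:shape} combines the progress and interpretability lemmas of that paper, and the telescoping sum occurs in the tuple case of its Newton-Leibniz proof. The saving lies in three other places.

First, Lemma~\ref{lem:sim} replaces the parallel reduction and reducibility arguments of its Appendix~A. The imported Fact~\ref{fact} says nothing about the five operators or their rules. Second, we calculate with $\equiv$, which is a congruence by construction, and pass to $\simeq$ only in the last step. This avoids the congruence, distributivity and cancellation lemmas of its Appendix~B. Third, the inductions on types are done once, in Section~\ref{sec:calculus}, and all the algebra takes place on values.

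\subsection{Assumptions on the Interpreter}\label{sec:assumptions}

Xu and Hu describe the interpreter informally. The algebraic laws in (A1) are listed in their Section~2.1. Laws (N), (C) and (T) are assumed in their Section~2.3, and appear in these forms in the base cases of their proofs.

They do not list (A2) as an axiom, but they use it. At function types their proofs reduce terms, replace $t$ by $\lambda z.t\,z$, and infer equality from agreement on all arguments. For a primitive function these are statements about the interpreter, and (A2) records them.

We have used one base type $\B$. With several base types the proofs are unchanged, provided that the assumptions hold in every well-typed instance, with distributivity on both sides.

\section{Related Work}

\noindent\textbf{Calculi with Integration}\quad
The calculus and the three theorems are due to Xu and Hu \cite{XH21}. We know of no other proof of them. Antiderivatives in differential linear logic were studied by Ehrhard \cite{Ehr18}, and Cockett and Lemay \cite{CL19} axiomatize the fundamental theorems of calculus categorically. These works concern different systems.

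\medskip
\noindent\textbf{Expansion and Simulation}\quad
Our tools are standard, and the contribution is to show that they suffice for this calculus. Proving normalization by a translation that preserves reduction steps is a familiar method; see, for example, de Groote \cite{dG02}. The closest use we know is by Di Cosmo and Kesner \cite{DK93}, who simulate $\eta$-expansions in a calculus with products, sums and bounded recursion. Finite unrolling is classical in the theory of PCF \cite{Plo77}. Lemma~\ref{lem:obs} is in the spirit of Milner's context lemma \cite{Mil77}.

\medskip
\noindent\textbf{Automatic Differentiation}\quad
Correctness proofs for automatic differentiation also reduce higher-order statements to first-order calculus. Huot, Staton and V\'ak\'ar \cite{HSV20} use diffeological spaces and gluing, and Barthe et al.\ \cite{BCDG20} use open logical relations. Mazza and Pagani \cite{MP21} handle recursion by passing to simply-typed approximants, as we do in a much easier setting in Lemma~\ref{lem:unroll}.

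\section{Conclusion}

The five operators of the analytical differential calculus are definable from their scalar instances, and the definitions turn their reduction rules into standard ones. For an interpreter satisfying (A1) and (A2), this lifts each of the three scalar laws to normalizable terms by one calculation in coordinates.

\end{document}
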